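# Hidden convexity in robust nonconvex optimization characterizes ellipsoidal uncertainty sets and second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized convexity assumptions in robust and multiobjective optimization are imposed on one scenario, or one scalarization, at a time. We determine when such assumptions force all scenarios to be convex in a common geometry. Consider a smooth coercive function on a Hilbert space which depends affinely on a parameter in a convex set $\mathcal U$, and suppose that each scenario has a single, uniformly nondegenerate, stationary point. If $\mathcal U$ is an ellipsoid of any finite or infinite dimension, we prove that one change of variables makes all scenarios strongly convex on a convex subset of a Hadamard manifold. For every other weak$^*$ compact convex set $\mathcal U$, we construct such a function of two variables whose scenarios are not simultaneously geodesically convex for any Riemannian metric. The corresponding statement for vector objectives holds exactly when the ordering cone is a second-order cone. Flat metrics do not suffice once $\mathcal U$ has dimension at least two.

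**Keywords** Robust multiobjective optimization · Generalized convexity · Hidden convexity · Ellipsoidal uncertainty · Hadamard manifold

**Mathematics Subject Classification (2020)** 90C17 · 90C26 · 90C29 · 52A21 · 53C20

## 1. Introduction

*Robust optimization* asks for decisions that are acceptable in every scenario from a prescribed uncertainty set. Its theory is most complete for convex data [2]. For nonconvex data, sufficient optimality conditions and duality are usually derived from some form of *generalized convexity*.

Let $K$ be a pointed closed convex cone in a Banach space $Y$, let $f:Z\to Y$, and consider the *robust multiobjective* problem

$$
(\mathrm{RP})\qquad \min\nolimits_K\ f(z)\quad\text{s.t.}\quad g_i(z,u)\le 0,\quad \forall u\in\mathcal U,\ i=1,\dots,n .
$$

Continuing the work of Chuong [5], Saadati and Oveisiha [17] study (RP) when each scalarization $\langle y^*,f\rangle$, with $y^*$ in the dual cone $K^+$, is pseudo convex and each $g_i(\cdot,u)$ is generalized quasi convex. The shapes of $K$ and $\mathcal U$ play no role there, and the conclusions are those of convex programming. This raises the question of whether data which behave well in every scenario are convex data in disguise. We show that the answer depends on exactly those shapes.

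Let $E$ be a Banach space and let $\mathcal U\subset E^*$ be nonempty, convex and weak$^*$ compact. A *family over* $\mathcal U$ is a collection of functions

$$
h_u(z):=a(z)+\langle u,b(z)\rangle,\qquad u\in\mathcal U, \tag{1.1}
$$

where $a:Z\to\mathbb R$ and $b:Z\to E$. This covers the scenarios of an affinely uncertain objective or constraint. It also covers the scalarizations of a vector objective, with a base of $K^+$ in place of $\mathcal U$.

**Definition 1.1.** The family (1.1) is *hidden convex* if there is one Riemannian metric on $Z$ for which every $h_u$ is convex along all geodesics.

The relation between generalized and hidden convexity goes back to the *invex* functions of Hanson [10], which Craven [6] named after their invariance under changes of variables. A scalar function is invex exactly when its stationary points are global minimizers [1]. Invex and convex transformable problems are compared in [7, 11], and the problem of finding a metric or a connection that makes a given function convex is studied in [16, 19, 20].

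The closest earlier results known to us concern a single function. Boumal, Criscitiello and Rebjock [4, Theorem 1.10] prove that a smooth Polyak–Łojasiewicz function on a contractible complete manifold is geodesically convex for some complete metric. Sontag [18] extends this to other gradient dominated functions. Applied to (1.1), these theorems give a different metric for each $u$. The distinction matters: Fatkhullin, He, Lan and Wolf [8] solve constrained problems globally when the data share a convexifying transformation, and prove NP-hardness when the transformations may differ.

We call a family *regular* if it is smooth and coercive and each member has a single, uniformly nondegenerate, stationary point; the precise assumptions are in Section 2. Our main result, Theorem 4.4, is the following.

> *Every regular family over $\mathcal U$ is hidden convex if and only if $\mathcal U$ is an ellipsoid. In that case the metric can be chosen with negative curvature and unique geodesics, and the scenarios are strongly convex with a common modulus.*

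The positive part allows infinite-dimensional decisions and parameters, and needs no rank condition on $b$. The negative part applies to boxes, simplices, $\ell_p$-balls with $p\neq2$, and arbitrarily small nonellipsoidal perturbations of a ball, in every parameter dimension from two on.

Section 2 contains the assumptions and some auxiliary facts. Section 3 constructs the metric for ellipsoids, and Section 4 excludes all other sets. Section 5 treats ordering cones and problem (RP).

## 2. Preliminaries

Throughout, $Z\ne\{0\}$ is a real Hilbert space and *smooth* means $C^\infty$. The symbols $d$, $\nabla$ and $D^2$ denote the ordinary derivative, gradient and second derivative. Bounded symmetric forms on $Z$ are identified with self-adjoint operators and ordered by $\succeq$.

A *Riemannian metric* $G$ on an open subset of $Z$ is a smooth field of inner products, each equivalent to that of $Z$. If $\Gamma$ is its Christoffel map, geodesics satisfy $\ddot\gamma+\Gamma(\dot\gamma,\dot\gamma)=0$, and

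$$
\operatorname{Hess}h(v,v):=D^2h(v,v)-dh\big(\Gamma(v,v)\big).
$$

A smooth function $h$ is *$G$-convex* if $\operatorname{Hess}h\succeq0$, and *$\mu$-strongly convex* if $\operatorname{Hess}h\succeq\mu G$. A *Hadamard manifold* is a simply connected, metrically complete Riemannian manifold with nonpositive sectional curvature. Any two of its points are joined by a unique geodesic, also in infinite dimensions [14, Chapter IX].

The following local identities do not depend on the dimension.

**Lemma 2.1.**

(i) (See [3, Theorem 1.159].) *Let $\widehat G=e^{2q}G$. Then*

$$
\widehat{\operatorname{Hess}}\,h(v,v)=\operatorname{Hess}h(v,v)-2\,dq(v)\,dh(v)+G^{-1}(dq,dh)\,G(v,v),
$$

*and for $G$-orthonormal $v,w$ the sectional curvatures satisfy*

$$
e^{2q}\,\widehat{\sec}(v,w)=\sec(v,w)-\operatorname{Hess}q(v,v)-\operatorname{Hess}q(w,w)+dq(v)^2+dq(w)^2-G^{-1}(dq,dq).
$$

*In particular, negative curvature is preserved if $q$ is $G$-convex.*

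(ii) (See [15, Chapter 4].) *Let $G$ be induced by an immersion $\iota$ into a space with a constant nondegenerate symmetric form $[\cdot,\cdot]$, and let $\mathrm{II}$ be the normal component of $D^2\iota$. Then $\operatorname{Hess}[y,\iota]=[y,\mathrm{II}]$ for every constant vector $y$. For independent $v,w$, the curvature $\sec(v,w)$ has the sign of*

$$
[\mathrm{II}(v,v),\mathrm{II}(w,w)]-[\mathrm{II}(v,w),\mathrm{II}(v,w)].
$$

**Lemma 2.2.** *Let $G$ be a Riemannian metric on $\mathbb R^n$. Suppose that some smooth coercive $G$-convex function $h$ has no stationary points other than minimizers. Then any two points are joined by a $G$-geodesic.*

*Proof.* Given $x,y$, fix $t_0>\max\{h(x),h(y)\}$. Choose a smooth $\vartheta$ which vanishes on $(-\infty,t_0]$, has $\vartheta'>0$ on $(t_0,\infty)$, and grows so fast that $\widehat G=e^{2\vartheta(h)}G$ is complete. By the Hopf–Rinow theorem, a $\widehat G$-geodesic joins $x$ to $y$. On $\{h>t_0\}$, Lemma 2.1(i) gives $\widehat{\operatorname{Hess}}\,h(v,v)>0$ whenever $v\neq0$ and $dh(v)=0$. So the maximum of $h$ along the geodesic is at most $t_0$. On $\{h\le t_0\}$ the two metrics have the same Christoffel map. ∎

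**Definition 2.1.** The set $\mathcal U\subset E^*$ is an *ellipsoid* if $\mathcal U=\bar u+T^*B_{\mathcal H}$, where $\bar u\in E^*$, $B_{\mathcal H}$ is the closed unit ball of a Hilbert space $\mathcal H$, and $T:E\to\mathcal H$ is bounded and linear. Equivalently,

$$
\max_{u\in\mathcal U}\langle u,y\rangle=\langle\bar u,y\rangle+\|Ty\|,\qquad y\in E.
$$

Points and segments are included.

**Assumptions.** The family (1.1) is *regular* if the following hold.

- **(A1)** The maps $a$ and $b$ are smooth, and they and each of their derivatives are bounded on bounded sets.
- **(A2)** $\inf_{u\in\mathcal U}h_u(z)\to\infty$ as $\|z\|\to\infty$.
- **(A3)** Each $h_u$ has a global minimizer $z_u$, and for every bounded $B\subset Z$ there is $c_B>0$ such that $\|\nabla h_u(z)\|\ge c_B\|z-z_u\|$ for all $z\in B$ and $u\in\mathcal U$.

**Lemma 2.3.** *Let $\dim Z<\infty$, and assume* (A1) *and* (A2). *Then* (A3) *holds if and only if each $h_u$ has exactly one stationary point and $D^2h_u$ is nonsingular there.*

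*Proof.* The "only if" part is immediate. Conversely, coercivity shows that the stationary point is a minimizer $z_u$, and (A2) shows that these minimizers form a bounded set. If (A3) fails, there are $u_k$ and bounded $z_k\ne z_{u_k}$ with

$$
\|\nabla h_{u_k}(z_k)\|\big/\|z_k-z_{u_k}\|\to0.
$$

Along a subnet, $u_k\to u$ weak$^*$, the points $z_k$ and $z_{u_k}$ converge, and $(z_k-z_{u_k})/\|z_k-z_{u_k}\|$ tends to a unit vector $v$. The derivatives of $h_u(z)$ in $z$ are jointly continuous in $(u,z)$. Hence both limit points are stationary for $h_u$ and equal $z_u$. It follows that $D^2h_u(z_u)v=0$, a contradiction. ∎

**Remark 2.1.** The stationary points of a smooth pseudo convex function are its minimizers, and they form a convex set. So a smooth family of pseudo convex functions on $\mathbb R^n$ is regular as soon as (A2) holds and its minimizers are nondegenerate. Members of a regular family may also have nonconvex sublevel sets.

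**Example 2.2.** Let $R:\mathbb R^n\to\mathbb R^d$ be a smooth proper map, and consider fitting the model $R$ to uncertain data $u$ from a compact convex set $\mathcal U$. Up to a constant, the least-squares loss is

$$
h_u(z)=\tfrac12\|R(z)\|^2-\langle u,R(z)\rangle .
$$

This family is regular exactly when the loss has a single stationary point, which is nondegenerate, for every $u\in\mathcal U$.

## 3. Sufficient condition for robust hidden convexity

In this section the family is regular and $\mathcal U$ is an ellipsoid. Replacing $a$ by $a+\langle\bar u,b\rangle$ and $b$ by $Tb$, we may assume that $b$ takes values in $\mathcal H$ and that $\mathcal U=B_{\mathcal H}$.

We first build a metric near the set $P:=\{z_u\mid u\in\mathcal U\}$ by placing the graph of $(a,b)$ in a Minkowski space. We then compress the rest of $Z$ into a thin collar of that neighborhood.

By (A2), $P$ is bounded. Fix an open ball $W$ whose complement has distance at least $1$ from $P$. The operator $D^2h_u(z_u)$ is positive semidefinite, and (A3) gives $\|D^2h_u(z_u)v\|\ge c_W\|v\|$. Hence $D^2h_u(z_u)\succeq c_WI$. Using (A3) again and the bound on third derivatives, we fix $\varepsilon,c>0$ such that, for $z\in\operatorname{cl}W$ and $u\in\mathcal U$,

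$$
\|\nabla h_u(z)\|\le\sqrt\varepsilon\quad\Longrightarrow\quad \|z-z_u\|\le\tfrac12\ \text{ and }\ D^2h_u(z)\succeq cI. \tag{3.1}
$$

Define

$$
Q_z(v,v):=da(z)(v)^2-\|db(z)v\|^2,\qquad \tau(z):=\sup_{\|v\|\le1}Q_z(v,v),\qquad \Omega_t:=\{z\in W\mid\tau(z)<t\}.
$$

The function $\tau$ is continuous and nonnegative. The formula for the distance to a closed convex set gives

$$
\min_{u\in\mathcal U}\|\nabla h_u(z)\|=\sup_{\|v\|\le1}\big(da(v)-\|db\,v\|\big)\le\sqrt{\tau(z)}. \tag{3.2}
$$

By (3.1) and (3.2), each point of $\operatorname{cl}W$ with $\tau\le\varepsilon$ lies within $1/2$ of $P$. In particular, $\{z\in W\mid\tau(z)\le t\}$ is closed in $Z$ for $t\le\varepsilon$.

On $\Omega_\varepsilon$ we use the metric

$$
G(v,v):=\varepsilon\|v\|^2+\|db\,v\|^2-da(v)^2\ \ge\ (\varepsilon-\tau)\|v\|^2. \tag{3.3}
$$

Unless stated otherwise, Hessians in this section refer to $G$.

**Lemma 3.1.** *On $\Omega_\varepsilon$, the metric $G$ has negative sectional curvature and $\operatorname{Hess}h_u\succeq\frac c2I$ for every $u\in\mathcal U$.*

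*Proof.* Equip $\mathbb R\oplus(\mathcal H\oplus Z)$ with the form $[y,y]=-y_0^2+\|y'\|^2$, where $y=(y_0,y')$, and let $\mathcal L:=\{y\mid y_0\ge\|y'\|\}$. Then $[y,\tilde y]\le0$ for $y,\tilde y\in\mathcal L$, with strict inequality for interior points. The metric $G$ is induced by

$$
\iota(z):=\big(a(z),\,b(z),\,\sqrt\varepsilon\,z\big).
$$

Fix $z\in\Omega_\varepsilon$. Since $G$ is invertible, the ambient space is the direct sum of the tangent space and its $[\cdot,\cdot]$-orthogonal complement $N$. Let $e$ be the component of $(1,0,0)$ in $N$, and put $k:=-[e,e]$. The form is nonnegative on the tangent space, so $k\ge1$. Moreover $e_0=-[e,(1,0,0)]=k$, and therefore $\|e'\|^2=k^2-k$. Consequently

$$
e_0-\|e'\|\ge\tfrac12. \tag{3.4}
$$

Every nonzero element of $N\cap\mathcal L$ is a positive multiple of some $\nu=(1,-u,-\zeta)$ with $\|u\|^2+\|\zeta\|^2\le1$. The condition $\nu\in N$ says that $\nabla h_u(z)=-\sqrt\varepsilon\,\zeta$. So (3.1) applies and gives

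$$
-[\nu,\mathrm{II}(v,v)]=-[\nu,D^2\iota(v,v)]=D^2h_u(v,v)\ge c\|v\|^2.
$$

Since $-[\nu,e]=1$, the vector $y:=\mathrm{II}(v,v)-c\|v\|^2e\in N$ satisfies $[\nu,y]\le0$ for all $\nu\in N\cap\mathcal L$.

We claim that $y\in\mathcal L$. Put $\hat e:=e/\sqrt k$ and write $y=s\hat e+\tilde y$ with $\tilde y\in N$ orthogonal to $e$. The form is positive definite on the orthogonal complement of $e$. Testing with $\nu=\hat e+\tilde y/[\tilde y,\tilde y]^{1/2}$, or with $\nu=\hat e$ if $\tilde y=0$, gives $s\ge[\tilde y,\tilde y]^{1/2}$. This proves the claim, so

$$
\mathrm{II}(v,v)\in c\|v\|^2e+\mathcal L. \tag{3.5}
$$

For an arbitrary $u\in\mathcal U$ we have $h_u=-[(1,-u,0),\iota]$ and $(1,-u,0)\in\mathcal L$. Lemma 2.1(ii), (3.4) and (3.5) now give $\operatorname{Hess}h_u\succeq\frac c2I$.

Finally, any plane in $Z$ has a basis $v,w$ which diagonalizes the scalar form $[e,\mathrm{II}]$. Then $\mathrm{II}(v,w)$ is orthogonal to $e$, so $[\mathrm{II}(v,w),\mathrm{II}(v,w)]\ge0$. By (3.5), $\mathrm{II}(v,v)$ and $\mathrm{II}(w,w)$ are interior points of $\mathcal L$, so their product is negative. The curvature is negative by Lemma 2.1(ii). ∎

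The next lemma supplies a direction in which all scenarios increase, and a convex function near the boundary of $\Omega_\varepsilon$.

**Lemma 3.2.** *There is a unit vector field $V$ on $\{\tau>0\}$ with the following properties.*

(i) *Both $\tau$ and $V$ are smooth on $\{\tau>0\}$. On a bounded set where $\tau$ is bounded away from zero, each of their derivatives is bounded and $dh_u(V)$ has a positive lower bound independent of $u$.*

(ii) *At points of $W$ with $0<\tau\le\varepsilon$, one has $d\tau(V)\ge2c\sqrt\tau$.*

(iii) *There is $\varepsilon_1\in(0,\varepsilon)$ such that $\operatorname{Hess}\tau\succeq I$ on $\Omega_\varepsilon\setminus\Omega_{\varepsilon_1}$.*

*Proof.* (i) The form $Q$ is nonpositive on $\ker da$. Hence, where $\tau>0$, the number $\tau$ is a simple eigenvalue of $Q$ and the rest of the spectrum lies in $(-\infty,0]$. The Riesz projection $\Pi$ onto this eigenspace is smooth, with derivatives controlled by those of $Q$ and by $1/\tau$. Put

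$$
V:=\Pi\nabla a/\|\Pi\nabla a\|,\qquad \alpha:=da(V)=\|\Pi\nabla a\|.
$$

We have $\alpha^2-\|db\,V\|^2=\tau$, so $\alpha\ge\sqrt\tau$. This gives the smoothness and the bounds on derivatives. Also

$$
dh_u(V)\ge\alpha-\|db\,V\|=\frac{\tau}{\alpha+\|db\,V\|}.
$$

(ii) At the given point put $u:=-\alpha^{-1}db\,V\in\mathcal U$. Then $\nabla h_u=\alpha^{-1}QV=\alpha^{-1}\tau V$, whose norm is at most $\sqrt\tau$. By (3.1),

$$
S:=\alpha D^2a-\langle db\,V,D^2b\rangle=\alpha D^2h_u\succeq c\sqrt\tau\,I.
$$

Differentiating the simple eigenvalue gives $d\tau=2S(V,\cdot)$, and (ii) follows.

(iii) Suppose that $\varepsilon/2\le\tau<\varepsilon$. The Christoffel map of (3.3) is determined by

$$
G(\Gamma(v,v),w)=\langle D^2b(v,v),db\,w\rangle-D^2a(v,v)\,da(w).
$$

Taking $w=V$ gives $(\varepsilon-\tau)\langle\Gamma(v,v),V\rangle=-S(v,v)$. The operator $G=\varepsilon I-Q$ preserves $V^\perp$ and is at least $\varepsilon I$ there. So the component of $\Gamma$ in $V^\perp$ is bounded uniformly on the region considered. With a constant $C$ independent of the point, we obtain

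$$
\operatorname{Hess}\tau(v,v)\ge\frac{2S(V,V)\,S(v,v)}{\varepsilon-\tau}-C\|v\|^2\ge\Big(\frac{c^2\varepsilon}{\varepsilon-\tau}-C\Big)\|v\|^2.
$$

It remains to choose $\varepsilon_1$ close to $\varepsilon$. ∎

Let $\Psi_r$ denote the flow of $V$.

**Lemma 3.3.** *The flow is defined on $Z\setminus\Omega_{\varepsilon_1}$ for all $r\ge0$ and preserves this set. Let $t\in(\varepsilon_1,\varepsilon)$. Let $\chi:(-\infty,t)\to[0,\infty)$ be smooth and nondecreasing, vanish on a neighborhood of $(-\infty,\varepsilon_1]$, and tend to $\infty$ at $t$. Then*

$$
\Phi(x):=\Psi_{\chi(\tau(x))}(x), \tag{3.6}
$$

*understood as the identity on $\Omega_{\varepsilon_1}$, is a diffeomorphism of $\Omega_t$ onto $Z$.*

*Proof.* By Lemma 3.2(ii), the closed set $Z\setminus\Omega_s$ is forward invariant for each $s\in[\varepsilon_1,\varepsilon]$. By (3.2) and (A3), $\tau$ is bounded away from zero on bounded subsets of $Z\setminus\Omega_{\varepsilon_1}$. Since $\|V\|=1$, forward orbits in this set exist for all time.

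As long as a backward orbit remains outside $\Omega_{\varepsilon_1}$, it stays in a bounded sublevel set of $h_0$. By Lemma 3.2(i), $h_0$ decreases along it at a rate bounded away from zero. The orbit therefore reaches the hypersurface $\Sigma:=\{z\in W\mid\tau(z)=\varepsilon_1\}$. By Lemma 3.2(ii), it meets $\Sigma$ transversally and only once. Thus $(x,r)\mapsto\Psi_r(x)$ is a diffeomorphism of $\Sigma\times[0,\infty)$ onto $Z\setminus\Omega_{\varepsilon_1}$.

The orbit of $x\in\Sigma$ lies in $\Omega_t$ precisely during a bounded interval $[0,r_x)$, on which $\tau$ increases to $t$. On this orbit $\Phi$ acts by $r\mapsto r+\chi(\tau(\Psi_r(x)))$. This map has positive derivative and sends $[0,r_x)$ onto $[0,\infty)$. ∎

**Theorem 3.4.** *Let $(h_u)$ be a regular family over an ellipsoid $\mathcal U$. Then there exist a Hadamard manifold $M$ of negative sectional curvature, a bounded open convex set $\Omega\subset M$, a diffeomorphism $\Phi:\Omega\to Z$, and $\mu>0$ such that $h_u\circ\Phi$ is $\mu$-strongly convex for every $u\in\mathcal U$.*

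*Proof.* Fix $\varepsilon_1<\varepsilon_2<\varepsilon_3<\varepsilon$, and put $\Omega:=\Omega_{\varepsilon_2}$ and $M:=\Omega_{\varepsilon_3}$.

**Step 1: The manifold.** Choose a smooth convex nondecreasing function $\vartheta$ on $(-\infty,\varepsilon_3)$ which vanishes on $(-\infty,\varepsilon_2]$ and satisfies $\int_{\varepsilon_2}^{\varepsilon_3}e^{\vartheta}=\infty$. Give $M$ the metric $\widehat G:=e^{2\vartheta(\tau)}G$, which equals $G$ on $\Omega$.

By Lemma 3.2(iii), $\vartheta(\tau)$ is $G$-convex. Lemmas 3.1 and 2.1(i) then show that $\widehat G$ has negative curvature. By Lemma 3.3, $M$ is diffeomorphic to $Z$ and hence simply connected.

A $\widehat G$-Cauchy sequence is Cauchy in norm, by (3.3). Along it $\tau$ stays away from $\varepsilon_3$, because $d\tau$ is bounded on $M\setminus\Omega$ and the integral above diverges. So its limit lies in $M$, and $M$ is complete.

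On $M\setminus\Omega$, Lemma 2.1(i) gives $\widehat{\operatorname{Hess}}\,\tau(v,v)>0$ whenever $v\ne0$ and $d\tau(v)=0$. Thus $\tau$ has no interior maximum of value at least $\varepsilon_2$ along a nonconstant geodesic, and $\Omega$ is convex. By Lemma 3.1 and the boundedness of $G$, the function $h_0$ is strongly convex on $\Omega$. It is also bounded there, so $\Omega$ has finite diameter.

**Step 2: The change of variables.** For $x\in\Omega\setminus\Omega_{\varepsilon_1}$ and $r\ge0$, put $H(x,r):=h_u(\Psi_r(x))$. By Lemma 3.2(i) and Gronwall's inequality, each derivative of $H$ is bounded when $r$ is bounded, uniformly in $x$ and $u$. The map $\Gamma$ is bounded on $\Omega$. Hence there is a smooth nondecreasing $L:[0,\infty)\to[1,\infty)$, independent of $x$ and $u$, with

$$
\|\operatorname{Hess}_xH\|,\ \|d_x\partial_rH\|,\ |\partial_r^2H|\le L(r),\qquad \partial_rH\ge1/L(r). \tag{3.7}
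$$

Put $c_0:=\min\{1,c/8\}$. By Lemma 3.1, there is $r_0>0$ such that

$$
\operatorname{Hess}_xH\succeq2c_0I\qquad\text{for }0\le r\le r_0. \tag{3.8}
$$

Define

$$
\Lambda:=3L^3/c_0,\qquad \Theta(r):=\Lambda(r)\exp\int_0^r\Lambda,\qquad l:=\int_0^\infty\frac{dr}{\Theta(r)}<\infty .
$$

The solution of $\omega'=\Theta(\omega)$, $\omega(0)=0$, maps $[0,l)$ onto $[0,\infty)$. It satisfies $\omega'\ge\Lambda(\omega)$ and $\omega''\ge\Lambda(\omega)\omega'^2$.

Choose $0<\delta<\min\{\varepsilon_2-\varepsilon_1,\omega^{-1}(r_0)\}$. Let $\beta$ be a smooth convex function which vanishes on $(-\infty,\varepsilon_2-\delta]$ and has $\beta(\varepsilon_2)=l$. Convexity gives $\beta'\ge\beta/\delta$ on $(-\infty,\varepsilon_2]$. Therefore $\chi:=\omega\circ\beta$ satisfies

$$
\chi''\ge\Lambda(\chi)\chi'^2,\qquad\text{and}\qquad \chi'\ge\Lambda(\chi)\ \text{ wherever }\chi\ge r_0. \tag{3.9}
$$

Let $\Phi:\Omega\to Z$ be the diffeomorphism (3.6) defined by this $\chi$.

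**Step 3: Convexity.** On $\Omega_{\varepsilon_1}$, the map $\Phi$ is the identity and Lemma 3.1 applies. At any other $x\in\Omega$, put $r:=\chi(\tau(x))$ and $s:=\chi'\,d\tau(v)$. The chain rule gives

$$
\begin{aligned}
\operatorname{Hess}(h_u\circ\Phi)(v,v)={}&\operatorname{Hess}_xH(v,v)+2s\,d_x\partial_rH(v)+s^2\partial_r^2H\\
&+\partial_rH\,\big(\chi'\operatorname{Hess}\tau(v,v)+\chi''\,d\tau(v)^2\big).
\end{aligned}
$$

By (3.7), (3.9) and Lemma 3.2(iii), this is at least

$$
\operatorname{Hess}_xH(v,v)+\Big(\frac{\chi'}{L}-c_0\Big)\|v\|^2+\Big(\frac\Lambda L-\frac{L^2}{c_0}-L\Big)s^2 .
$$

The coefficient of $s^2$ is nonnegative. If $r\le r_0$, the first two terms add up to at least $c_0\|v\|^2$ by (3.8). If $r>r_0$, the same bound follows from (3.7) and $\chi'/L\ge\Lambda/L\ge L+2c_0$.

Thus $\operatorname{Hess}(h_u\circ\Phi)\succeq c_0I$ on $\Omega$ for all $u$. Since $G$ is bounded, $c_0I\succeq\mu G$ for some $\mu>0$. ∎

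**Remark 3.1.**

(i) Transporting the metric of $\Omega$ to $Z$ shows that the family is hidden convex. The worst-case function $\max_u h_u$, which is nonsmooth in general, is strongly convex along the geodesics of the same metric. This applies to Example 2.2 whenever that family is regular and the data range over an ellipsoid.

(ii) It is classical that strictly convex spacelike hypersurfaces of Minkowski space are negatively curved; see the Gauss equation in [15]. The term $\varepsilon\|v\|^2$ in (3.3) makes this mechanism available when $(a,b)$ is not an immersion and its rank varies.

**Example 3.2.** Unlike in [4], the metric on $Z$ itself cannot always be complete. Let $Z=\mathbb R$ and $\mathcal U=[0,1]$, and define the family by $h_0(z)=z^2/2$ and $h_1'(z)=z\,\theta(z)$, where $1\le\theta\le3$. All members are strictly pseudo convex, and (A2) and (A3) hold. Suppose that an increasing diffeomorphism $\Phi$ of an interval onto $\mathbb R$ makes them convex. On $\{\Phi>0\}$, both $q:=(h_0\circ\Phi)'$ and $q\cdot(\theta\circ\Phi)$ are positive and nondecreasing.

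If $\theta(z)=2+\sin z^2$, then $q$ at least triples each time $\theta$ falls from $3$ to $1$. So $q$ grows exponentially as a function of $h_0\circ\Phi$, and $h_0\circ\Phi$ blows up in finite time.

If instead $\theta$ is continuous with unbounded variation on $[1,2]$, then no such $\Phi$ exists, since a quotient of positive monotone functions has locally bounded variation. Hence Theorem 3.4 fails for $C^1$ data, and in particular for locally Lipschitz data as in [17].

## 4. Necessary condition for robust hidden convexity

We first treat a compact convex set $\mathcal U\subset\mathbb R^2$ with nonempty interior. A boundary point is *smooth* if it has only one supporting line; all but countably many boundary points are smooth. An *admissible triple* consists of three smooth boundary points $u_1,u_2,u_3$ with distinct supporting lines. Such triples always exist.

If $n_i$ is the outer unit normal at $u_i$, then

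$$
d_{ij}:=\langle n_i,u_i-u_j\rangle>0\qquad(i\ne j).
$$

The open segments between the $u_i$ lie in $\operatorname{int}\mathcal U$, so the three points are not collinear. We shall show that hidden convexity forces

$$
d_{12}\,d_{23}\,d_{31}=d_{21}\,d_{32}\,d_{13}. \tag{4.1}
$$

The quotient of the two sides is the *triple ratio* of projective geometry, which is well known to equal $1$ on a conic; see [9]. We need the converse without regularity assumptions on the boundary.

**Lemma 4.1.** *If* (4.1) *holds for every admissible triple, then $\mathcal U$ is bounded by an ellipse.*

*Proof.* For a smooth boundary point $u$, let $\ell_u$ be a nonconstant affine function which is nonnegative on $\mathcal U$ and vanishes at $u$. Fix smooth points $u_1,u_2$ with distinct supporting lines. Scale $\ell_i:=\ell_{u_i}$ so that $\ell_1(u_2)=\ell_2(u_1)=1$. Let $\ell_0\neq0$ be affine and vanish at $u_1$ and $u_2$. Then $\ell_0,\ell_1,\ell_2$ form a basis of the affine functions.

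Let $u$ be a smooth point with $\ell_1(u)\ell_2(u)>0$. Identity (4.1) reads $\ell_2(u)\ell_u(u_1)=\ell_1(u)\ell_u(u_2)$. Expand $\ell_u$ in the basis and use $\ell_u(u)=0$. This shows that $\ell_0(u)\ne0$ and that $\ell_u$ is proportional to

$$
\frac{\ell_1}{\ell_1(u)}+\frac{\ell_2}{\ell_2(u)}-\frac{2\ell_0}{\ell_0(u)}.
$$

So the tangential derivative of $\ell_0^2/(\ell_1\ell_2)$ vanishes at $u$. The boundary is a Lipschitz curve. Hence each component of $\partial\mathcal U\cap\{\ell_1\ell_2>0\}$ lies on a nondegenerate conic $\ell_0^2=\kappa\ell_1\ell_2$ with $\kappa>0$. At the two endpoints of such a component we have $\ell_1\ell_2=\ell_0=0$, so these endpoints are $u_1$ and $u_2$.

If $\partial\mathcal U$ contained a segment, we could take $u_1$ in its relative interior, and $u_1$ would not be such an endpoint. Thus $\mathcal U$ is strictly convex, and every open boundary arc between two distinct smooth points lies on a nondegenerate conic. Two overlapping arcs of this kind cover $\partial\mathcal U$, and their conics coincide. ∎

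Fix an admissible triple. A translation of $\mathcal U$ only changes the function $a$ in (1.1), so we may assume $u_1+u_2+u_3=0$. Put

$$
\phi(x):=\log\sum_{i=1}^3e^{\langle u_i,x\rangle},\qquad p_i(x):=e^{\langle u_i,x\rangle-\phi(x)},\qquad x\in\mathbb R^2.
$$

The function $\phi$ is positive and coercive. Its gradient $w=\nabla\phi=\sum_ip_iu_i$ is a diffeomorphism of $\mathbb R^2$ onto the open triangle with vertices $u_i$. Its Hessian is bounded, positive definite, and given by

$$
D^2\phi(v,v)=\sum_i\frac{dp_i(v)^2}{p_i}=4\sum_i\big(d\sqrt{p_i}\,(v)\big)^2. \tag{4.2}
$$

Let

$$
D:=\{x\mid p_i(x)\le\tfrac12,\ i=1,2,3\},\qquad X_i:=\{x\mid p_i(x)=\tfrac12\}.
$$

Let $\Delta\subset\operatorname{int}\mathcal U$ be the closed triangle with vertices $(u_i+u_j)/2$. Then $\nabla\phi$ maps $D$ onto $\Delta$ with its vertices removed, and it maps $X_i$ onto the relative interior of a side $\Delta_i$. We use this map to regard functions on $D$ as functions of $w$.

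**Lemma 4.2.** *There are smooth functions $\psi_k\ge\phi$ on $\mathbb R^2$, $k\in\mathbb N$, with the following properties.*

(i) *For each $k$, the family $h^k_u:=\psi_k-\langle u,\cdot\rangle$, $u\in\mathcal U$, is regular.*

(ii) *The functions $\psi_k$ and their first two derivatives converge to those of $\phi$, uniformly on compact subsets of $D$.*

(iii) *If $\psi_k(x_k)$ is bounded above, then $(x_k)$ is bounded and its cluster points lie in $D$.*

*Proof.* Put $s_i:=\log(2p_i)=\langle u_i,\cdot\rangle-\phi+\log2$. At each point at most one $s_i$ is nonnegative. Let $\chi_k$ be smooth and convex, with $\chi_k=0$ on $(-\infty,0]$ and $\chi_k'=1$ on $[1/k,\infty)$.

The function $\phi+\sum_i\chi_k(s_i)$ is convex, because where $s_i\ge0$ its Hessian is $(1-\chi_k')D^2\phi+\chi_k''\,ds_i^2$. Its gradient equals $u_i$ where $s_i\ge1/k$. Define

$$
\phi_k:=\Big(1+\frac1k\Big)\Big(\phi+\sum_i\chi_k(s_i)\Big)+\delta_k\|x\|^2 .
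$$

Since $(1+1/k)u_i\notin\mathcal U$, we can choose $\delta_k\in(0,1/k)$ so that $\nabla\phi_k\notin\mathcal U$ on the compact set

$$
C_k:=\{x\mid\|x\|\le k,\ \max_is_i(x)\ge1/k\}.
$$

Let $\rho\ge0$ be a smooth convex function whose zero set is $\mathcal U$. For instance, take

$$
\rho(w)=\int_{\|n\|=1}\vartheta\Big(\langle n,w\rangle-\max_{u\in\mathcal U}\langle n,u\rangle\Big)\,dn,
$$

where $\vartheta$ is smooth, convex and vanishes exactly on $(-\infty,0]$. All derivatives of $\rho$ vanish on $\mathcal U$. Put

$$
\psi_k:=\phi_k+N_k\,\rho(\nabla\phi_k),
$$

with $N_k>0$ so large that $\psi_k\ge k$ on $C_k$. Since $\psi_k\ge\phi$, this gives (iii). On a compact subset of $D$ we have $\nabla\phi_k\in\operatorname{int}\mathcal U$ for large $k$, which gives (ii).

To prove (i), suppose first that $w=\nabla\phi_k(x)\notin\mathcal U$. Then $\nabla\psi_k(x)=w+N_kD^2\phi_k(x)\nabla\rho(w)$. Convexity of $\rho$ and $\phi_k$ gives $\rho(\nabla\psi_k(x))\ge\rho(w)>0$. So $x$ is not stationary for any $h_u^k$.

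At all other points, $\psi_k$ and $\phi_k$ have the same derivatives. Since $\phi_k$ is strongly convex, each $h_u^k$ has exactly one stationary point, and it is nondegenerate. Finally $\psi_k\ge\delta_k\|x\|^2$, so (A2) holds and Lemma 2.3 applies. ∎

**Theorem 4.3.**

(i) *If every family $(h_u^k)_{u\in\mathcal U}$ is hidden convex, then* (4.1) *holds.*

(ii) *Whether or not* (4.1) *holds, there is $k$ for which no flat metric makes all $h_u^k$ convex.*

*Proof.* Suppose that for each $k$ all $h^k_u$ are convex for a metric $G_k$, with Christoffel map $\Gamma_k$. We obtain a limit metric on $\Delta$, show that the curves $X_i$ have constant speed in it, and compare these speeds at the vertices.

**Step 1: A limit metric.** Convexity means that

$$
D^2\psi_k(v,v)\ge\langle\nabla\psi_k-u,\Gamma_k(v,v)\rangle\qquad\text{for all }u\in\mathcal U.
$$

The triangle $\Delta$ has positive distance from $\partial\mathcal U$. By Lemma 4.2(ii), on each compact subset of $D$ and for all large $k$,

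$$
\|\Gamma_k(v,v)\|\le C\,D^2\phi(v,v).
$$

Here and below, $C$ denotes constants independent of $k$ and of the compact set. Polarization, the boundedness of $D^2\phi$, and (4.2) give

$$
\|\Gamma_k(v,\cdot)\|\le C\,D^2\phi(v,v)^{1/2}\le C\sum_i\big|d\sqrt{p_i}\,(v)\big|. \tag{4.3}
$$

Along a curve, the matrix $G_k$ satisfies $\dot G_k=A^{\top}G_k+G_kA$, where $A=\Gamma_k(\dot x,\cdot)$. Use the curves that correspond to segments $[w,w']$ in $\Delta$. Each $p_i$ is monotone along them, so (4.3) gives

$$
\int\|A\|\le C\sum_i\big|\sqrt{p_i(w)}-\sqrt{p_i(w')}\big|\le C\|w-w'\|^{1/2}.
$$

Scale $G_k$ so that $\|G_k(0)\|=1$. On each convex set $\Delta\cap\{\min_ip_i\ge1/m\}$, $m\ge3$, Gronwall's inequality gives, for large $k$,

$$
C^{-1}\le\|G_k\|\le C,\qquad \|G_k(w)-G_k(w')\|\le C\|w-w'\|^{1/2},\qquad \det G_k(w)\le C\det G_k(w').
$$

By the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence which converges on all these sets. The limit extends to a continuous field $G_\infty$ of nonzero positive semidefinite forms on the closed triangle $\Delta$. Its determinant vanishes either everywhere or nowhere.

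**Step 2: Limits of geodesics.** Let $J$ be the rotation by $\pi/2$, and define

$$
\xi_i(w):=\frac{J(u_i-w)}{\langle n_i,u_i-w\rangle},\qquad w\in\Delta_i .
$$

Fix $i$. Since $\nabla\log p_i=u_i-w$, the vector $\xi_i$ is tangent to $X_i$. The linear function $t(x):=\langle Jn_i,x\rangle$ satisfies $t(\xi_i)=1$. So the connected curve $X_i$ can be parametrized by $t$, say as $X(t)$, with velocity $\xi_i$.

Take $x_0=X(t_0)$ and $x_1=X(t_1)$ with $t_0\ne t_1$, and put $w_j:=\nabla\phi(x_j)$. By Lemma 2.2 there is a $G_k$-geodesic $\gamma_k:[0,1]\to\mathbb R^2$ from $x_0$ to $x_1$. We claim that

$$
\dot\gamma_k(0)\to(t_1-t_0)\,\xi_i(w_0),\qquad \dot\gamma_k(1)\to(t_1-t_0)\,\xi_i(w_1). \tag{4.4}
$$

Fix $\theta\in(0,1]$, and put $x_\theta:=(1-\theta)x_0+\theta x_1$ and $t_\theta:=t(x_\theta)$. For all $u\in\mathcal U$,

$$
h_u^k(\gamma_k(\theta))\le(1-\theta)h_u^k(x_0)+\theta h_u^k(x_1).
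$$

Take $u=0$ and apply Lemma 4.2. The sequence $\big(\gamma_k(\theta),\psi_k(\gamma_k(\theta))\big)$ is bounded, and any cluster point $(x,y)$ has $x\in D$ and $y\ge\phi(x)$. Since $\phi=\langle u_i,\cdot\rangle+\log2$ on $X_i$, passing to the limit gives

$$
y-\langle u,x\rangle\le\log2+\langle u_i-u,x_\theta\rangle\qquad\text{for all }u\in\mathcal U. \tag{4.5}
$$

On $D$ we have $\phi\ge\langle u_i,\cdot\rangle+\log2$. So the choice $u=u_i$ in (4.5) forces $x\in X_i$ and $y=\phi(x)$. Inequality (4.5) then becomes

$$
\langle u-u_i,\,x_\theta-x\rangle\le0\qquad\text{for all }u\in\mathcal U.
$$

As $u_i$ is a smooth point, $x_\theta-x$ is a multiple of $n_i$. Hence $t(x)=t_\theta$, that is, $x=X(t_\theta)$. We have shown that

$$
h_u^k(\gamma_k(\theta))\to\phi(X(t_\theta))-\langle u,X(t_\theta)\rangle .
$$

Convexity along $\gamma_k$ also gives

$$
\langle\nabla\psi_k(x_0)-u,\dot\gamma_k(0)\rangle\le\frac{h_u^k(\gamma_k(\theta))-h_u^k(x_0)}{\theta}\qquad\text{for all }u\in\mathcal U.
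$$

Since $\nabla\psi_k(x_0)\to w_0\in\operatorname{int}\mathcal U$, the case $\theta=1$ shows that $\dot\gamma_k(0)$ is bounded. Let $v$ be a cluster point. Letting first $k\to\infty$ and then $\theta\to0$, we get

$$
\langle w_0-u,\ v-(t_1-t_0)\xi_i(w_0)\rangle\le0\qquad\text{for all }u\in\mathcal U.
$$

Because $w_0$ is interior, $v=(t_1-t_0)\xi_i(w_0)$. Reversing the geodesics proves the second half of (4.4).

**Step 3: A topological obstruction.** No continuous field of lines on $\Delta$ equals $\mathbb R\xi_i$ on $\Delta_i$ for all $i$. Indeed, let $w$ travel counterclockwise around $\partial\Delta$. While $w$ crosses $\Delta_i$, the line through $u_i$ and $w$ turns clockwise through the angle of the triangle $u_1u_2u_3$ at $u_i$. The total rotation is $-\pi$. So the boundary values form a noncontractible loop in the projective line, and they do not extend over $\Delta$.

**Step 4: Proof of (i).** Geodesics have constant speed. By (4.4) and continuity, $G_\infty(\xi_i,\xi_i)^{1/2}$ equals a constant $\sigma_i\ge0$ on the closed side $\Delta_i$. At the common vertex $(u_i+u_j)/2$ of $\Delta_i$ and $\Delta_j$,

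$$
d_{ij}\,\xi_i=J(u_i-u_j)=-d_{ji}\,\xi_j. \tag{4.6}
$$

Hence $\sigma_id_{ij}=\sigma_jd_{ji}$ for all $i\neq j$.

If one $\sigma_i$ were zero, all would be. By Step 1, $G_\infty$ would then have rank one throughout $\Delta$, and its kernel would be a line field excluded by Step 3. So all $\sigma_i$ are positive. Multiplying the relations for $(i,j)=(1,2),(2,3),(3,1)$ gives (4.1).

**Step 5: Proof of (ii).** Suppose that every $G_k$ is flat. Parallel transport $P_k(x)$ from $x$ to $0$ is then independent of the path, and it satisfies $\dot P_k=P_kA$ along curves. As in Step 1, a subsequence converges to a continuous field $P_\infty$ of invertible matrices on $\Delta$.

The velocity of a geodesic is parallel, so (4.4) shows that $P_\infty\xi_i$ is constant on $\Delta_i$. By (4.6), the three constant vectors span a single line. Its preimage under $P_\infty$ is a line field excluded by Step 3. ∎

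We can now state the full characterization.

**Theorem 4.4.** *Let $E$ be a Banach space and let $\mathcal U\subset E^*$ be nonempty, convex and weak$^*$ compact. The following are equivalent.*

(a) *$\mathcal U$ is an ellipsoid.*

(b) *Every regular family over $\mathcal U$, on every Hilbert space, satisfies the conclusion of Theorem 3.4.*

(c) *Every regular family over $\mathcal U$ on $\mathbb R^2$ is hidden convex.*

*Furthermore, if $\mathcal U$ is not contained in a line, then there is a regular family over $\mathcal U$ on $\mathbb R^2$ whose members are not simultaneously convex for any flat metric.*

*Proof.* Theorem 3.4 gives (a)⇒(b), and transporting the metric by $\Phi$ gives (b)⇒(c).

Assume (c). The case $\dim E\le1$ is trivial. For a two-dimensional subspace $E_0\subset E$, let $\mathcal U_0\subset E_0^*$ consist of the restrictions of the elements of $\mathcal U$. A regular family over $\mathcal U_0$ is also a regular family over $\mathcal U$, with $b$ taking values in $E_0$. If $\mathcal U_0$ has interior points, it is bounded by an ellipse, by Theorem 4.3(i) and Lemma 4.1. Otherwise it is a point or a segment.

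So on every plane in $E$, the support function $y\mapsto\max_{u\in\mathcal U}\langle u,y\rangle$ is the sum of a linear function and a Euclidean seminorm. Its odd part is therefore some $\bar u\in E^*$. Its even part is a continuous seminorm satisfying the parallelogram law. By the Jordan–von Neumann theorem [13], this seminorm comes from a semi-inner product, and thus has the form $\|Ty\|$ for a bounded operator $T$ into a Hilbert space. This proves (a).

If $\mathcal U$ is not contained in a line, some $\mathcal U_0$ has interior points. The last assertion then follows from Theorem 4.3(ii). ∎

**Remark 4.1.** Condition (c) requires neither completeness nor a sign of the curvature. By the last assertion of the theorem, the Hadamard manifold in (b) cannot be replaced by a linear space, even when $\mathcal U$ is a disk. The counterexamples of Lemma 4.2 are invex in every scenario. We do not know whether they can be chosen pseudo convex for every nonellipsoidal $\mathcal U$.

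## 5. Robust multiobjective problems

Let $K$ be a pointed closed convex cone in a Banach space $Y\neq\{0\}$, and let $e\in\operatorname{int}K$. The set

$$
\mathcal B:=\{y^*\in K^+\mid\langle y^*,e\rangle=1\}
$$

is a weak$^*$ compact convex base of $K^+$. We call $f:Z\to Y$ *regular* if $(\langle y^*,f\rangle)_{y^*\in\mathcal B}$ is a regular family.

We call $K$ a *second-order cone* if $K=\{y\mid\langle\bar u,y\rangle\ge\|Ty\|\}$, where $\bar u\in Y^*$, $T$ is a bounded operator into a Hilbert space, $\langle\bar u,e\rangle=1$ and $Te=0$. A Lorentz transformation and a rescaling show that this property does not depend on the choice of $e$.

**Corollary 5.1.** *The cone $K$ is a second-order cone if and only if, for every Hilbert space $Z$ and every regular $f:Z\to Y$, there is a Riemannian metric on $Z$ such that*

$$
(1-\theta)f(\gamma(0))+\theta f(\gamma(1))-f(\gamma(\theta))\in K,\qquad 0\le\theta\le1, \tag{5.1}
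$$

*along every geodesic $\gamma$. In that case $Z$, with a suitable such metric, is isometric to a bounded open convex subset of a Hadamard manifold.*

*Proof.* Condition (5.1) says that all scalarizations of $f$ are convex along $\gamma$. Every family (1.1) over $\mathcal B$ consists of the scalarizations of $f=ae+b$. Finally,

$$
\min_{y^*\in\mathcal B}\langle y^*,y\rangle=\max\{t\mid y-te\in K\},
$$

so $\mathcal B$ is an ellipsoid exactly when $K$ is a second-order cone. Now apply Theorem 4.4. ∎

**Remark 5.1.** Let $K$ be a second-order cone, and let a smooth $f:\mathbb R^n\to Y$ be pseudo convex at every point in the sense of [17, Definition 2.1(i)]. Suppose that its scalarizations satisfy (A2) and have nondegenerate minimizers. By Remark 2.1 and Corollary 5.1, $f$ is a $K$-convex map on a convex subset of a Hadamard manifold, written in other coordinates.

Constraints can be included when they belong to the same ellipsoidal family as the objective. The sets $K$ and $\mathcal U$ in (RP) may then have any shape.

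**Corollary 5.2.** *Let $(h_v)$ be a regular family over an ellipsoid. Suppose that each $\langle y^*,f\rangle$, $y^*\in K^+\setminus\{0\}$, and each $g_i(\cdot,u)$ in* (RP) *has the form $\alpha h_v+\beta$ with $\alpha>0$ and $\beta\in\mathbb R$. Then $Z$ carries a negatively curved metric with unique geodesics for which $f$ satisfies* (5.1) *and the feasible set of* (RP) *is convex.*

*Moreover, let $\eta(z,\bar z)$ be the initial velocity of the geodesic from $\bar z$ to $z$, parametrized on $[0,1]$. For $z\neq\bar z$ and all $y^*\in K^+\setminus\{0\}$, $u$ and $i$,*

$$
\langle y^*,f(z)-f(\bar z)\rangle>\langle y^*,df(\bar z)\,\eta(z,\bar z)\rangle,\qquad
g_i(z,u)-g_i(\bar z,u)>d_zg_i(\bar z,u)\,\eta(z,\bar z).
$$

*Proof.* All the functions involved are strongly convex for the metric given by Theorem 3.4. The feasible set is an intersection of their sublevel sets, and the two inequalities are the tangent inequalities along a geodesic. ∎

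Thus $(f,g)$ satisfies the definition of type II pseudo convexity in [17] at every point, with $z-\bar z$ replaced by the single kernel $\eta(z,\bar z)$.

For a nonellipsoidal set, hidden convexity is restored by asking for regularity on a larger set.

**Corollary 5.3.** *The conclusion of Theorem 3.4 holds in each of the following cases.*

(i) *For the family* (1.1) *over a convex body $\mathcal U=-\mathcal U\subset\mathbb R^d$, if the same $a$ and $b$ define a regular family over $\sqrt d\,\mathcal U$.*

(ii) *For objectives $f_1,\dots,f_m$, if the sums $\sum_i\lambda_if_i$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_i^2\le1$ form a regular family.*

*Proof.* In (i), John's theorem [12] gives an ellipsoid $\mathcal E$ with $\mathcal U\subset\mathcal E\subset\sqrt d\,\mathcal U$, and the family over $\mathcal E$ is regular. In (ii), the weights form a Euclidean ball in a hyperplane, and this ball contains the standard basis vectors. Theorem 3.4 applies in both cases. ∎
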